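# MAXIMUM LIKELIHOOD UNDER AN ARBITRARY PARTIAL STOCHASTIC ORDERING: CONSISTENCY AND RISK

Claude

*Autonomous unpublished manuscript*

We study the nonparametric maximum likelihood estimator of finitely many continuous distributions on the line, constrained by a partial stochastic ordering. Error is measured by Cramér–von Mises loss, averaged over the groups in proportion to their sizes. The number of groups and the ordering may change freely with the sample size. We show that the estimator is uniformly consistent if and only if, after groups holding a vanishing share of the data are set aside, the largest sum of reciprocal sample sizes along a chain tends to zero. When the groups have equal size, we determine the maximal risk up to absolute constants, for every partial order and every sample size. It is given by an explicit minimization over order-preserving functions, and is reached, up to constants, when all the distributions coincide. For $d$ ordered factors with $\ell\ge2$ levels each and $m$ observations per cell, it is of order $\min(1,\ell\sqrt d/m)$. The empirical distribution functions have risk $1/(6m)$.

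*Key words and phrases.* Stochastic ordering, nonparametric maximum likelihood, partial order, consistency, risk bounds, scheduling.

**1. Introduction.** Many experiments compare groups whose response distributions are known to be stochastically ordered. When the groups are defined by several factors, the ordering is only partial. Maximum likelihood estimation in such models begins with Brunk, Franck, Hanson and Hogg (1966), who solve the two-sample problem. Dykstra and Feltz (1989) give an algorithm for a general partial order. Hoff (2000, 2003) writes an ordered collection of distributions as a mixture of extreme collections, so that the maximum likelihood estimator (MLE) can be computed by unconstrained mixture methods. Hoff (2003) also points out that the asymptotic theory of mixtures does not cover this model, because its extreme points are not dominated.

Much less is known about the accuracy of the MLE than about its computation. Præstgaard and Huang (1996) derive its limit distribution for two samples. Rojo and Ma (1996) and Park, Taylor and Kalbfleisch (2012) report that it can be substantially biased. For more than two groups, theory has mostly been developed for a different estimator, obtained by isotonic least squares at each threshold. El Barmi and Mukerjee (2005) treat a fixed number of linearly ordered groups, Mösching and Dümbgen (2020) a real covariate, and Henzi, Ziegel and Gneiting (2021) partially ordered covariates. We know of no published result that says for which partial orders the MLE itself is consistent, or how its risk depends on the order.

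This article answers the first question for arbitrary sample sizes, and the second, up to absolute constants, for equal sample sizes. Both answers concern the worst case over continuous distributions, under averaged Cramér–von Mises loss. Neither places any restriction on the partial order. The mechanism is that each estimated distribution function has to jump at its own observations without crossing those of comparable groups. The likelihood obtains room for the jumps by pushing the estimates apart, and the resulting bias grows with the lengths of the chains.

Section 2 states the two theorems and gives examples. Section 3 derives the upper bounds from a deterministic comparison inequality. Section 4 gives the tools for the lower bounds. These are harder, since a general partial order has no geometry to exploit and the jumps of the MLE may occur on many scales at once. We handle this by converting an accurate MLE into a solution of a scheduling problem, and then improving the schedule. Section 5 is a discussion, and the Appendix contains the proofs.

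**2. Consistency and risk.** Let $\prec$ be a strict partial order on the set of groups $V=\{1,\dots,K\}$. The model $\mathcal C$ consists of all collections $F=(F_1,\dots,F_K)$ of distribution functions on $\mathbb R$ such that $F_j\le F_k$ whenever $j\prec k$. A *chain* is a linearly ordered subset of $V$. We assume the following throughout:

- $X_1,\dots,X_n$ are independent, and $X_i$ has distribution function $F_{k(i)}$, where $k(i)$ is its known group;
- group $k$ has $n_k\ge1$ observations;
- the true collection $F$ lies in $\mathcal C$ and has continuous components.

Write $n(S)=\sum_{k\in S}n_k$. The letters $c$ and $C$ denote positive absolute constants, which may change from line to line.

An MLE is any measurable choice of $\hat F\in\mathcal C$ maximizing $\prod_i\{\hat F_{k(i)}(X_i)-\hat F_{k(i)}(X_i-)\}$. It need not be unique away from the data, and our results hold for every choice. The loss in group $k$ and the risk are

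$$L_k=\int(\hat F_k-F_k)^2\,dF_k,\qquad R(F)=\sum_k\frac{n_k}{n}\,EL_k .$$

The empirical distribution functions $\mathbb F_k$, which ignore the ordering, have risk $K/(6n)$.

2.1. *Arbitrary sample sizes.* Define

$$\Delta=\min_{U\subset V}\Bigl\{\frac{n(V\setminus U)}{n}+\max_{\text{chains }U'\subset U}\ \sum_{k\in U'}\frac1{n_k}\Bigr\}.$$

THEOREM 1. *For every partial order and all sample sizes:*

(i) *$R(F)\le C\Delta$ for every continuous $F\in\mathcal C$;*

(ii) *$R(F)\ge c\Delta^{36}$ if $F_1=\dots=F_K$ is continuous.*

*Hence, along any sequence of partial orders and sample sizes, the maximal risk over continuous $F\in\mathcal C$ tends to zero if and only if $\Delta\to0$.*

The exponent in (ii) has not been optimized. Suppose every group has $m$ observations. Since a set with no chain longer than $h$ is a union of $h$ antichains, the criterion then says that all but $o(K)$ of the groups can be covered by $o(m)$ antichains.

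2.2. *Equal sample sizes.* Call $u:V\to\mathbb R$ *order-preserving* if $u_j\le u_k$ whenever $j\prec k$. Let

$$r_k(u)=\min\{|u_j-u_k|: j\prec k\text{ or }k\prec j\},$$

with $r_k(u)=\infty$ if no other group is comparable with $k$. When $n_k=m$ for all $k$, define

$$\mathcal E=\frac1m+\inf_{u}\ \frac1K\sum_{k}\Bigl[u_k^2+\min\Bigl\{1,\frac1{m^2r_k(u)^2}\Bigr\}\Bigr],$$

where the infimum is over order-preserving $u$.

THEOREM 2. *For every partial order and every common sample size $m\ge1$:*

(i) *$R(F)\le C\mathcal E$ for every continuous $F\in\mathcal C$;*

(ii) *$R(F)\ge c\,\mathcal E$ if $F_1=\dots=F_K$ is continuous.*

One can think of $u_k$ as the bias of $\hat F_k$. The second term in the bracket is the price of confining an empirical distribution function to a band of width $r_k(u)$. In many cases $\mathcal E$ can be evaluated from the following bounds.

PROPOSITION 1. *Let $N$ be the size of a largest antichain. Let $\varsigma$ be the standard deviation, under the uniform distribution on $V$, of any integer-valued function that increases strictly along the order. Then*

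$$c\min\{1,K/(Nm)\}\le\mathcal E\le\min\{2,(1+2\varsigma)/m\}.$$

*Factorial designs.* Let $V=\{1,\dots,\ell\}^d$, $\ell\ge2$, with the coordinatewise order. The sum of the coordinates has $\varsigma\le\ell\sqrt d$, and $N\le CK/(\ell\sqrt d)$ [Anderson (1987), Chapters 3 and 4]. The maximal risk is therefore of order $\min(1,\ell\sqrt d/m)$, uniformly in $\ell$, $d$ and $m$. For binary factors, uniform consistency holds exactly when $m/\sqrt d\to\infty$.

*Trees.* Let $V$ be a complete binary tree, ordered by descent. The depth of a random vertex has bounded variance, so the maximal risk is of order $1/m$ however deep the tree is. Thus the length of the longest chain does not determine the risk.

**3. Upper bounds.** We first describe the MLE by a dual mixture, and then compare it with an explicit competitor. The observations are distinct with probability one.

3.1. *A mixture over paths.* Write $i\lhd l$ if $k(i)\preceq k(l)$ and $X_i<X_l$. A *path* is a set of observations linearly ordered by $\lhd$. For a vector $p$ and a path $\pi$, let $p(\pi)=\sum_{i\in\pi}p_i$. Put

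$$I_i=\bigl(\hat F_{k(i)}(X_i-),\hat F_{k(i)}(X_i)\bigr],\qquad \hat p_i=|I_i|.$$

PROPOSITION 2. *The intervals $I_i$ are the same for every MLE, and $I_i$ lies below $I_l$ if $i\lhd l$. There is a probability measure $\lambda$ on paths such that $\lambda\{\pi:i\in\pi\}=1/(n\hat p_i)$ for every $i$, and such that the intervals $I_i$, $i\in\pi$, partition $(0,1]$ whenever $\lambda(\pi)>0$. Consequently, for every $p\ge0$,*

$$\sum_i p_i/\hat p_i\le n\max_\pi p(\pi).\tag{3.1}$$

This is ordinary convex duality, and (3.1) is a form of the gradient condition for mixture likelihoods used in Hoff (2003). The feasible set that appears in the proof is the chain polytope of Stanley (1986). Maximizing a product over it is the graph entropy problem studied by Kahn and Kim (1995). A related duality between products of increments and flows appears in Abrams and Kenyon (2017).

3.2. *A comparison inequality.* Define $q_k(t)=1/(n_k\hat p_i)$ if $t\in I_i$ for some $i$ in group $k$, and $q_k(t)=0$ otherwise. Then $\int_0^1q_k=1$. With $a(t)=t(1-t)$, let

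$$e_k(t)=\int_0^t(q_k-1),\qquad T_k=\int_0^1a\,|q_k-1|.$$

We have $\mathbb F_k-\hat F_k=e_k\circ\hat F_k$. So $e_k$ describes the difference between the two estimates, and $T_k$ is its weighted variation.

Call compact intervals $J_1,\dots,J_n\subset\mathbb R$ *admissible* if $\max J_i\le\min J_l$ whenever $i\lhd l$. Among the intervals of group $k$, let $\alpha_k$ be the lowest endpoint and $\mu_k$ the total length of the gaps between consecutive intervals. Define the *cost* of group $k$ to be

$$\Gamma_k=\alpha_k^2+\beta_k^2+\mu_k+\mu_k^2,\qquad\text{where }\ \beta_k^2=\frac1{n_k}\sum_{k(i)=k}(n_k|J_i|-1)^2 .$$

PROPOSITION 3. *For all admissible intervals and every $S\subset V$,*

$$\sum_kn_k\bigl(\|e_k\|_2^2+T_k^2\bigr)\le C\sum_kn_k\Gamma_k,\tag{3.2}$$

$$\sum_{k(i)\in S}\Bigl(\inf_{I_i}a\Bigr)\frac{|J_i|}{\hat p_i}\le C\sum_kn_k\Gamma_k+n(S).\tag{3.3}$$

The intervals need not lie in $[0,1]$, and shifting those of a group has only a quadratic cost. It is this feature that gives the correct order of the risk. Within one group we use the following construction.

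PROPOSITION 4. *Let $U_{(1)}<\dots<U_{(m)}$ be uniform order statistics, and let $0\le r\le\infty$. There are random intervals $J_i\subset[U_{(i)}-r,U_{(i)}+r]$, with $\max J_i\le\min J_{i+1}$, whose expected cost is at most $C[1/m+\min\{1,(mr)^{-2}\}]$.*

The order $r^{-2}$ is that of the energy of a taut string around a Wiener path [Lifshits and Setterqvist (2015)]. Propositions 3 and 4 give the next bound, which contains both upper bounds of Section 2.

COROLLARY 1. *For every continuous $F\in\mathcal C$ and every order-preserving $u$,*

$$\sum_k n_kE(L_k+T_k^2)\le C\sum_kn_k\Bigl[\frac1{n_k}+u_k^2+\min\Bigl\{1,\frac1{n_k^2r_k(u)^2}\Bigr\}\Bigr].$$

**4. Lower bounds.** In this section all the $F_k$ are equal. By transforming the data and the estimate, we may take them to be uniform on $[0,1]$.

4.1. *Schedules.* Give each $j\in V$ a duration $w_j>0$ and a demand $b_j\ge0$. A *schedule* is an order-preserving function $f$, regarded as a list of starting times. Its *load* at $k$ is the total demand of the predecessors still running when $k$ starts:

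$$\sum_{j\prec k}b_j\,1\{f_k<f_j+w_j\}.$$

The load can be made as small as we wish, at a cost in time that depends on neither the order nor the durations.

PROPOSITION 5. *Suppose a schedule $f$ has values in $[0,H]$ and loads at most $A$, and that $f_j+w_j\le H$ whenever $b_j>0$. Then for every $\theta>0$ there is a schedule $\gamma$ with loads at most $\theta$ and values in $[0,2H(1+A/\theta)]$.*

The proof adapts the critical path argument of Graham (1966).

4.2. *From an accurate MLE to a schedule.* Fix $0<\delta\le1/16$. By Proposition 2, the law of $(X_i,I_i)$ depends only on $k(i)$. Let the duration $w_k$ be a $\delta$-quantile of the jumps in group $k$:

$$\Pr(\hat p_i<w_k)\le\delta\le\Pr(\hat p_i\le w_k),\qquad k(i)=k.$$

It is positive, because $\hat p_i\ge1/n$. Let $d_i=\sup_{t\in I_i}|t-X_i|$ be the error of the MLE at observation $i$.

PROPOSITION 6. *Let $s>0$ and $S\subset V$, and suppose $\Pr(d_i>s)\le\delta$ whenever $k(i)\in S$. Then $w_j\le2s$ for $j\in S$, and there is a set $S'\subset S$ with $n(S\setminus S')\le C\sqrt\delta\,n(S)$ that has the following property. For the demands $b_j=n_jw_j1\{j\in S'\}$ and every $\theta\in(0,1]$, some schedule with values in $[0,Cs/\theta]$ has loads at most $\theta$.*

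This is the main step in the lower bounds. In such a schedule, a group with $n_jw_j>\theta$ must finish before any successor starts, which limits the chains formed by these groups. For the groups with $n_jw_j\le\theta$, the schedule lets us construct jumps much larger than $w_j$. The optimality of the MLE then implies that such groups hold little of the data.

4.3. *Separation of two estimates.* For the exact order of the risk we need one more fact: estimates that follow their own empirical distribution functions closely cannot be close to each other. Let $n_k=m$ for all $k$, and put

$$\rho_k^2=E(L_k+T_k^2)+1/m,\qquad D(j,k)=E\int_0^1|\hat F_j-\hat F_k|.$$

PROPOSITION 7. *There is an absolute constant $c_1>0$ such that, if $j\ne k$ and $\rho=\max(\rho_j,\rho_k)\le c_1$, then $D(j,k)\ge c_1/(m\rho)$. Also, if $\rho_k\le c_1$, then $E\int_0^1|\hat F_k(x)-x|\,dx\ge c_1/(m\rho_k)$.*

**5. Discussion.** Both $\Delta$ and $\mathcal E$ can only increase when relations are added to the order. So, with equal sample sizes and equal distributions, imposing further correct constraints never improves the risk of the MLE by more than an absolute factor, and it can destroy consistency. Isotonic least squares behaves differently. At each threshold it projects the empirical values onto a convex set containing the truth, so its risk at equal distributions is at most $K/(6n)$ for every order. This is a reason to prefer it when much of the data lies on long chains.

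Our lower bounds concern the worst case. Well separated distributions can be estimated more accurately, and if no ordering constraint is violated by the data then the MLE is just $(\mathbb F_1,\dots,\mathbb F_K)$. For unequal sample sizes we have characterized consistency, but have not found the exact order of the risk. We have not treated ties or censoring.

## APPENDIX: PROOFS

PROOF OF PROPOSITION 1. Taking $u=0$ gives $\mathcal E\le2$. Taking $u$ to be $t$ times the centered integer-valued function gives $\mathcal E\le1/m+t^2\varsigma^2+(mt)^{-2}$, and we optimize over $t>0$.

For the lower bound, fix $u$ and a chain of $h\ge4$ groups on which $u$ has mean square $t^2$. At least $3h/4$ of its values lie in $[-2t,2t]$. They form at least $h/2$ consecutive gaps, of which at most $h/4$ exceed $16t/h$. The average over the chain of the bracket in $\mathcal E$ is therefore at least

$$t^2+\tfrac14\min\{1,h^2/(16mt)^2\}\ge c\min(1,h/m).$$

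For $h<4$, the term $1/m$ supplies the same bound. By Dilworth's theorem $V$ can be partitioned into $N$ chains, and at least half of the groups lie in chains with $h\ge K/(2N)$. □

PROOF OF PROPOSITION 2. If $G\in\mathcal C$ and $i\lhd l$, then $G_{k(i)}(X_i)\le G_{k(l)}(X_l-)$. So the jumps $p_i$ of $G$ at the data satisfy $p(\pi)\le1$ for all paths.

Conversely, let $p\ge0$ satisfy these inequalities. For $x<\max_iX_i$, let $G_k(x)$ be the largest value of $p(\pi)$ over paths in $\{i:k(i)\preceq k,\ X_i\le x\}$, and let $G_k(x)=1$ otherwise. Then $G\in\mathcal C$. Appending $i$ to a path shows that $G_{k(i)}$ jumps by at least $p_i$ at $X_i$.

Thus $\hat p$ is the unique maximizer of $\sum\log p_i$ subject to $p(\pi)\le1$ for all $\pi$. The Kuhn–Tucker conditions give numbers $\lambda(\pi)\ge0$, vanishing unless $\hat p(\pi)=1$, with $1/\hat p_i=n\sum_{\pi\ni i}\lambda(\pi)$. Multiplying by $\hat p_i$ and summing gives $\sum\lambda(\pi)=1$. Multiplying by $p_i$ and summing gives (3.1). Along a path with $\hat p(\pi)=1$ the intervals partition $(0,1]$ in order, so they are determined by $\hat p$. Every observation lies on such a path. □

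PROOF OF PROPOSITION 3. Put $g_k=n_k|J_i|$ on $I_i$ for $i$ in group $k$, and $g_k=1$ elsewhere. Let $\nu_k$ be the measure placing at the left end of each such $I_i$ a mass equal to the gap just below $J_i$, with no mass for the lowest interval. Its total mass is $\mu_k$. The function

$$G_k(t)=\alpha_k+\int_0^tg_kq_k+\nu_k[0,t)$$

runs linearly through $J_i$ as $t$ runs through $I_i$. Let $\phi_k(t)=a(t)\{g_k(t)q_k(t)-1\}+a'(t)\{G_k(t)-t\}$.

Fix a path with $\lambda(\pi)>0$. By admissibility, the function equal to $G_{k(i)}$ on $I_i$, $i\in\pi$, is nondecreasing on $(0,1]$. Its jumps are nonnegative and $a(0)=a(1)=0$, so integration by parts gives $\sum_{i\in\pi}\int_{I_i}\phi_{k(i)}\le0$. Averaging over $\lambda$ gives $\sum_kn_k\int q_k\phi_k\le0$. Integration by parts also gives $\int\phi_k=-\int a\,d\nu_k\ge-\mu_k$. Hence

$$\sum_kn_k\int(q_k-1)\phi_k\le\sum_kn_k\mu_k.\tag{A.1}$$

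We bound each integral from below, dropping the subscript $k$. Note that $e(0)=e(1)=0$, $|e|\le1$ and $e'=q-1$. In particular $\int e^2q=\int e^2$. Also $\int(g-1)^2q=\beta^2$. Write $G(t)-t=e(t)+B(t)$, where

$$B(t)=\alpha+\int_0^t(g-1)q+\nu[0,t),\qquad |B|\le|\alpha|+\beta+\mu.$$

Since $a''=-2$, we have $\int a'ee'=\|e\|_2^2$ and

$$\Bigl|\int a'Be'\Bigr|=\Bigl|2\int eB-\int ea'(g-1)q-\int ea'\,d\nu\Bigr|\le\|e\|_2(2|\alpha|+3\beta+2\mu)+\mu.$$

Furthermore,

$$(q-1)(gq-1)=(q\sqrt g-1)^2-q(\sqrt g-1)^2,\qquad\int q(\sqrt g-1)^2\le\beta^2.$$

Put $Y=\int a(q\sqrt g-1)^2$. These relations show that $\int(q-1)\phi\ge\frac12\|e\|_2^2+Y-C\Gamma$. By (A.1),

$$\sum_kn_k(\|e_k\|_2^2+Y_k)\le C\sum_kn_k\Gamma_k.$$

The inequality $|q-1|\le|q\sqrt g-1|+q|\sqrt g-1|$ gives $T\le\sqrt Y+\beta$, which proves (3.2). Finally, $n_k\int_{I_i}g_kq_k^2=|J_i|/\hat p_i$ and $\int agq^2\le2Y+2\int a\le 2Y+1$, which proves (3.3). □

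*Three facts about the loss.* Let $\Omega_k=\|\mathbb F_k-F_k\|_\infty$. The inequality $\Pr(\Omega_k>t)\le2e^{-2n_kt^2}$ [Massart (1990)] gives $E\Omega_k^2\le1/n_k$. Let $Q_k=F_k\circ\hat F_k^{-1}$. Then $L_k=\int_0^1(Q_k(t)-t)^2dt$, because both sides equal the integral of $2|t-y|$ over the region of the $(t,y)$-square between the diagonal and the graph of $Q_k$. At $x=\hat F_k^{-1}(t)$ we have $\mathbb F_k(x-)\le t+e_k(t)\le\mathbb F_k(x)$. Therefore

$$|Q_k(t)-t-e_k(t)|\le\Omega_k,\qquad\bigl|\sqrt{L_k}-\|e_k\|_2\bigr|\le\Omega_k.\tag{A.2}$$

Now let $F_k$ be uniform. By monotonicity, an error of size $t$ at one point forces $L_k\ge t^3/3$. So, for $i$ in group $k$,

$$d_i\le\|\hat F_k-F_k\|_\infty\le(3L_k)^{1/3}.\tag{A.3}$$

On $I_i$ we have $Q_k=X_i$, and the mean of $(t-X_i)^2$ over $I_i$ is at least $d_i^2/4$. By (A.2), $\int(Q_k-t)^2q_k\le2\|e_k\|_2^2+2\Omega_k^2\le4L_k+6\Omega_k^2$. Exchangeability within the group then gives

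$$Ed_i^2\le24(EL_k+1/n_k).\tag{A.4}$$

PROOF OF PROPOSITION 4. The choice $J_i=\{U_{(i)}\}$ has cost at most 4. We may therefore assume that $B=\lfloor\min(mr,\sqrt m)/16\rfloor\ge1$.

Write $U_{(i)}=S_i/S_{m+1}$, where $S_1,S_2,\dots$ are partial sums of independent standard exponential variables. Cut the indices into consecutive blocks, beginning at 1. A block starting at $i$ has length $\tau$, the first $l\ge1$ such that $|S_{i+l}-S_i-l|>B$ or $l=B^2$. Put

$$b=\min(S_{i+\tau}-S_i,\tau+B)/\tau,\qquad J'_{i+l}=[S_i+lb,\ S_i+(l+1)b],\quad0\le l<\tau.$$

The centered walk has steps greater than $-1$, so $\tau|b-1|\le2B$. Hence every point of $J'_{i+l}$ is within $4B$ of $S_{i+l}$. The only gap is at the end of the block and has length $O=(S_{i+\tau}-S_i-\tau-B)_+$. Lack of memory gives $EO\le1$.

Since $E(S_l-l)^4\le9l^2$, the maximal inequality gives $\Pr(\tau\le l)\le9l^2/B^4$ for $l<B^2$. Thus

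$$E(1/\tau)=\sum_{l\ge1}\frac{\Pr(\tau\le l)}{l(l+1)}\le\frac{10}{B^2}.$$

It follows that $E\tau\ge B^2/10$ and $E\{\tau(b-1)^2+O\}\le C$. The blocks are independent and identically distributed, and those starting at or before $m$ have total length at most $2m$. By Wald's identity, their expected number is at most $Cm/B^2$. A second application bounds the expected sum of $\tau(b-1)^2+O$ over them by $Cm/B^2$.

If $S_{m+1}\ge m/2$, take $J_i=J_i'/S_{m+1}$. This lies within $8B/m\le r$ of $U_{(i)}$. We then have $\alpha=U_{(1)}$, $\mu\le\min(1,2\sum O/m)$ and

$$(m|J_i|-1)^2\le8(b-1)^2+8(S_{m+1}/m-1)^2.$$

On the complementary event, which has probability at most $C/m$, take $J_i=\{U_{(i)}\}$. The expected cost is at most $C(B^{-2}+m^{-1})$. □

PROOF OF COROLLARY 1. The variables $U_i=F_{k(i)}(X_i)$ are independent and uniform, and $i\lhd l$ implies $U_i\le U_l$. In group $k$, apply Proposition 4 with radius $r_k(u)/2$ and shift the intervals by $u_k$. They are admissible, because $u_k-u_j\ge\{r_j(u)+r_k(u)\}/2$ for $j\prec k$. The shift changes a cost $\Gamma$ to at most $2\Gamma+2u_k^2$. Now use (3.2) and (A.2). □

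PROOF OF THEOREMS 1(i) AND 2(i). Theorem 2(i) is immediate from Corollary 1. For Theorem 1(i), let $U$ attain $\Delta$. If $U$ is empty, then $\Delta=1\ge R(F)$. Otherwise give group $k$ the weight $1\{k\in U\}/n_k$, and let $\eta$ be the largest weight of a chain. Let $h_k$ and $h_k^-$ be the largest weights of chains in $\{j:j\preceq k\}$ and $\{j:j\prec k\}$, respectively. Put $u_k=(h_k+h_k^-)/\sqrt\eta$.

If $j\prec k$ then $h_j\le h_k^-$, so $\sqrt\eta\,(u_k-u_j)$ is at least the sum of the weights of $j$ and $k$. Thus $u$ is order-preserving and $u_k^2\le4\eta$. For $k\in U$, both $1/n_k$ and $\{n_kr_k(u)\}^{-2}$ are at most $\eta$. Corollary 1 gives $R(F)\le C\{\eta+n(V\setminus U)/n\}$. □

PROOF OF PROPOSITION 5. Define, recursively along the order,

$$\gamma_k=\min\Bigl\{t\ge0:\sum_{j\prec k}b_j1\{t<\gamma_j+w_j\}\le\theta\Bigr\}.$$

The sum increases with $k$, so $\gamma$ is a schedule, and its loads are at most $\theta$. To bound a value of $\gamma$, we descend from the corresponding group along a chain.

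Suppose the current group has $\gamma$-value $t>0$. Move to a minimal group $k$, at or below the current one, with $\gamma_k=t$. Every $j\prec k$ then has $\gamma_j<t$. By the definition of $\gamma_k$, the set

$$\mathcal A=\{j\prec k:b_j>0,\ \gamma_j<t\le\gamma_j+w_j\}$$

has total demand greater than $\theta$. We make one of two kinds of step:

(a) If some $j\in\mathcal A$ has $f_k-f_j\ge w_j/2$, move to that $j$.

(b) Otherwise mark all members of $\mathcal A$, and move to the $j\in\mathcal A$ with largest $\gamma_j$.

The descent ends at a group with $\gamma$-value zero. A step of kind (a) lowers $\gamma$ by at most $w_j\le2(f_k-f_j)$. Together these steps lower it by at most $2H$.

In a step of kind (b), the interval $(\gamma_j,t]$ lies in $(\gamma_l,\gamma_l+w_l]$ for every $l\in\mathcal A$. The intervals from different steps are disjoint. Together these steps therefore lower $\gamma$ by at most $\theta^{-1}\sum_{j\text{ marked}}b_jw_j$.

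Each marked $j$ precedes a group $k_j$ on the descending chain with $f_{k_j}<f_j+w_j/2$. Fix $x\in[0,H]$, and consider the marked $j$ with $f_j+w_j/2\le x<f_j+w_j$. If there are any, let $k$ be the highest of their groups $k_j$. Then $f_k<x$, so all of them contribute to the load of $f$ at $k$. Their total demand is thus at most $A$. Integrating over $x$ gives $\sum_{j\text{ marked}}b_jw_j\le2AH$. □

PROOF OF PROPOSITION 6. Since $d_i\le1$, we may assume $s\le1$. In this proof $i$ ranges over the observations in the groups of $S$. Let

$$\xi_i=1\{\hat p_i\ge w_{k(i)},\ d_i\le s\}.$$

Then $\Pr(\xi_i=0)\le2\delta\le1/8$. As $\hat p_i\le2d_i$, it follows that $w_j\le2s$ on $S$.

*Step 1: a workload process.* For $k\in V$ and $x\in[0,1]$, define

$$W_k(x)=\max\Bigl[0,\ \max_\pi\Bigl\{\sum_{i\in\pi}w_{k(i)}-\bigl(x-\min_{i\in\pi}X_i\bigr)\Bigr\}\Bigr],$$

where $\pi$ ranges over nonempty paths in $\{i:\xi_i=1,\ k(i)\preceq k,\ X_i\le x\}$. The intervals $I_i$ along such a path are disjoint and lie in $[\min_\pi X_i-s,\ x+s]$. Hence $0\le W_k\le2s$. Clearly $W_j\le W_k$ for $j\prec k$.

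The function $W_k(x)+x$ is nondecreasing, so the jumps of $W_k$ are nonnegative and sum to at most 3. If $\xi_i=1$ and $k(i)=j\prec k$, then extending a path by $i$, or starting one at $i$, gives $W_k(X_i)\ge W_j(X_i-)+w_j$. Therefore

$$\sum_{j\in S,\,j\prec k}\ \sum_{k(i)=j}\xi_i\bigl\{w_j-(W_k-W_j)(X_i-)\bigr\}_+\le3.\tag{A.5}$$

*Step 2: the effect of selection.* The vector $\xi$ depends on all the data, so the observations are not independent given $\xi$. We show that $\xi$ carries too little information for this to matter, using the entropy bound for selection bias [see, e.g., Russo and Zou (2020)].

Regard $x$ as time. Consider the filtration that reveals all of $\xi$ at time zero and reveals $X_i$ at time $X_i$. Each $W_k$ is adapted to it. Given $\xi$, the $X_i$ have a bounded joint density. So the counting process $1\{X_i\le x\}$ has a predictable intensity $h_i(x)$, which is a measurable function of $x$, $\xi$ and the observations below $x$ [Brémaud (1981)]. Put

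$$Y_i(x)=1\{X_i\ge x,\ h_i(x)<1/2\},\qquad Z=\sum_i\int_0^1Y_i(x)\,dx,\qquad N=\sum_iY_i(X_i).$$

Then $EN=E\sum_i\int Y_ih_i\le EZ/2$. Write $(1-e^{-1})Z-N=\psi(\xi,X)$.

Now substitute a fixed possible value $z$ for $\xi$, and let the $X_i$ have their unconditional law. Their intensities are then $1\{X_i\ge x\}/(1-x)$. So the process counted by $N$ has intensity at least $\sum_iY_i(x)$, and its exponential supermartingale gives $Ee^{\psi(z,X)}\le1$. If $P$ is the mass function of $\xi$, it follows that

$$E\{P(\xi)e^{\psi(\xi,X)}\}\le\sum_zP(z)\,Ee^{\psi(z,X)}\le1.$$

By Jensen's inequality and the subadditivity of entropy,

$$(1/2-e^{-1})EZ\le E\psi(\xi,X)\le-E\log P(\xi)\le C\sqrt\delta\,n(S).$$

Let $S'$ consist of the $j\in S$ with $\sum_{k(i)=j}E\int Y_i\le n_j/8$. Then $n(S\setminus S')\le8EZ\le C\sqrt\delta\,n(S)$.

*Step 3: averaging.* Define the schedule $f_k=16E\int_0^1W_k$. Suppose that $j\in S'$, $j\prec k$ and $f_k<f_j+w_j$. We measure sets by the product of probability and Lebesgue measure in $x$. By Markov's inequality, $\{W_k-W_j>w_j/2\}$ has measure at most $1/8$. For $i$ in group $j$, the set on which

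$$X_i\ge x,\qquad\xi_i=1,\qquad W_k-W_j\le w_j/2,\qquad Y_i=0$$

thus has measure at least $\frac12-\frac18-\frac18-E\int Y_i$. These measures sum over the group to at least $n_j/8$, and $h_i\ge1/2$ on the $i$th set. The integrands in (A.5) are predictable, so the $j$th term there has expectation

$$E\sum_{k(i)=j}\int_0^1\xi_i\{w_j-(W_k-W_j)(x)\}_+\,h_i(x)\,dx\ge n_jw_j/32.$$

By (A.5), the loads of $f$ are at most 96. Apply Proposition 5 with $H=34s$. □

PROOF OF PROPOSITION 7. Let $b=\kappa/(m\rho^2)$, where $\kappa\le1/6$ is an absolute constant to be chosen. Then $b\le1/6$, and $mb\ge1$ provided $c_1^2\le\kappa$. Define

$$\Lambda(f)=\int_{1/3}^{1/2}|f(x+b)-f(x)|\,dx.$$

This seminorm is at most $2\int_0^1|f|$. It is also at most $b$ times the variation of $f$ on $[1/3,2/3]$.

Let $Y=\Lambda(\mathbb F_j-\mathbb F_k)$. Each increment in $Y$ has mean zero, variance $2b(1-b)/m$ and, since $mb\ge1$, fourth moment at most $C(b/m)^2$. Hölder's inequality gives $EY\ge c\sqrt{b/m}$ and $EY^2\le Cb/m$.

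By (A.3), outside an event of probability at most $C\rho^2$, both $\hat F_j$ and $\hat F_k$ map $[1/3,2/3]$ into $[1/4,3/4]$. In that case the variation of $\mathbb F_k-\hat F_k=e_k\circ\hat F_k$ on $[1/3,2/3]$ is at most $6T_k$, and likewise for $j$. Using the Cauchy–Schwarz inequality on the exceptional event, we obtain

$$c\sqrt{b/m}\le2D(j,k)+12b\rho+C\rho\sqrt{b/m}.$$

Here $\sqrt{b/m}=\sqrt\kappa/(m\rho)$ and $b\rho=\kappa/(m\rho)$. Choosing first $\kappa$ and then $c_1$ small proves the first assertion. For the second, replace both $\mathbb F_j$ and $\hat F_j$ by the uniform distribution function. □

*Heavy and light groups.* Both remaining proofs use the following observations. Suppose $\gamma$ is a schedule with loads at most $\theta$ for the demands $n_jw_j1\{j\in S'\}$. Call $j\in S'$ *heavy* if $n_jw_j>\theta$, and *light* otherwise. Let $\mathcal L$ be the set of light groups. A heavy group cannot contribute to any load, so

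$$\gamma_k-\gamma_j\ge w_j>\theta/n_j\qquad\text{if $j$ is heavy and }j\prec k.\tag{A.6}$$

Put $M=\delta/(8\theta)$. Call an observation $i$ in a light group $k$ *clear* if

$$X_l+M(\gamma_{k(l)}+w_{k(l)})\le X_i+M\gamma_k\qquad\text{for all }l\lhd i\text{ with }k(l)\in\mathcal L.$$

An observation $l$ in group $j$ can violate this only if $\gamma_k<\gamma_j+w_j$ and $0<X_i-X_l<Mw_j$. By a union bound, the groups $j\prec k$ produce a violation with probability at most $M\theta$. The same bound holds for group $k$ itself, as it is light. Since $2M\theta=\delta/4$, the definition of $w_k$ gives

$$\Pr(i\text{ is clear and }\hat p_i\le w_k)\ge3\delta/4.\tag{A.7}$$

PROOF OF THEOREM 1(ii). Write $R=R(F)$, which lies in $(0,1]$. For $s\in(0,1]$, let $S=\{k:EL_k\le\delta s^3/3\}$. Then $n(V\setminus S)/n\le3R/(\delta s^3)$. By (A.3), Proposition 6 applies to $S$. Take $S'$ and $\gamma$ as it provides.

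By (A.6) and the bound $w_j\le2s$, the sum of $1/n_j$ over any chain of heavy groups is at most $Cs/\theta^2$.

Let $p_i=Mw_{k(i)}$ for clear observations and $p_i=0$ for all others. Along a path, the intervals $X_i+M[\gamma_{k(i)},\gamma_{k(i)}+w_{k(i)}]$ of the clear observations do not overlap, and they lie in $[0,1+CMs/\theta]$. Taking expectations in (3.1) and using (A.7) gives

$$\tfrac34\delta M\,n(\mathcal L)\le n(1+CMs/\theta).$$

Now take $U$, in the definition of $\Delta$, to be the set of heavy groups. We obtain

$$\Delta\le C\Bigl\{\frac{R}{\delta s^3}+\sqrt\delta+\frac\theta{\delta^2}+\frac s{\delta\theta}+\frac s{\theta^2}\Bigr\}.$$

With $\varepsilon=R^{1/36}/4$, choose $\delta=\varepsilon^2$, $\theta=\varepsilon^5$ and $s=\varepsilon^{11}$. This gives $\Delta\le CR^{1/36}$. □

PROOF OF THEOREM 2(ii). Write $R=R(F)$ and $R'=R+1/m$. Fix $\varepsilon\in(0,1/4]$, and let $\delta=\varepsilon^2$ and $\theta=\varepsilon^7$. Constants $C_\varepsilon$ depend only on $\varepsilon$, while constants $C$ remain absolute. Our aim is the inequality $\mathcal E\le C\varepsilon\mathcal E+C_\varepsilon R'$. By Corollary 1,

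$$\sum_k\rho_k^2\le CK\mathcal E.\tag{A.8}$$

*Step 1: the biases separate most groups.* Let $v_k=E\int_0^1\{\hat F_k(x)-x\}\,dx$. Then $v$ is order-preserving, $\sum v_k^2\le KR$, and $D(j,k)=|v_j-v_k|$ for comparable groups. Put $z_k=\min[1,1/\{mr_k(v)\}]$. We claim that

$$\sum_kz_k^2\le CK\mathcal E.\tag{A.9}$$

By Proposition 7, for $j\ne k$ and $0<z\le1$,

$$D(j,k)\le4/(mz)\quad\Longrightarrow\quad\max(\rho_j,\rho_k)\ge c_1z/4.\tag{A.10}$$

Call $k$ *exceptional* if $\rho_k<c_1z_k/4$. The other groups are covered by (A.8). Assign each exceptional $k$ to a comparable group $j$ with $D(j,k)=r_k(v)\le1/(mz_k)$. By (A.10), $z_k\le4\rho_j/c_1$.

Suppose that two exceptional groups $k,k'$ are assigned to the same $j$, with $z_k\le z_{k'}\le2z_k$. The triangle inequality gives $D(k,k')\le3/(mz_{k'})$, which contradicts (A.10). So the values $z_k$ assigned to $j$ differ successively by factors greater than 2, and their squares sum to at most $C\rho_j^2$. With (A.8), this proves (A.9).

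Let $\mathcal B=\{k:r_k(v)<1/m\}$. By (A.9), $|\mathcal B|\le CK\mathcal E$.

*Step 2: a schedule for $\mathcal B$.* Using positive and negative parts, define

$$s_k^\pm=\Bigl[\frac1m+E\int_0^1\{\hat F_k(x)-x\}_\pm^2\,dx\Bigr]^{1/2}.$$

Along the order, $s^+$ is nondecreasing and $s^-$ is nonincreasing. Let $|\sigma_k|$ be the least integer power of 2 that is at least $\max(s_k^+,s_k^-)$. Take $\sigma_k$ positive if $s_k^+\ge s_k^-$, and negative otherwise. Then $\sigma$ is order-preserving and $\sum\sigma_k^2\le4KR'$. By (A.4), $Ed_i^2\le48\sigma_{k(i)}^2$.

For each value $y$ of $\sigma$, apply Proposition 6 to $\{k\in\mathcal B:\sigma_k=y\}$ with $s=7|y|/\sqrt\delta$. This yields a subset $S'_y$ and a schedule $\gamma^y$. There is a constant $A=C_\varepsilon$ such that $0\le\gamma^y\le A|y|$, and $w_j\le A|y|$ on $S_y'$. Put

$$S'=\bigcup_yS_y',\qquad\gamma_k=4A\sigma_k+\gamma_k^{\sigma_k}.$$

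If $\sigma_j<\sigma_k$, then $\sigma_k-\sigma_j\ge|\sigma_j|/2$, and hence $\gamma_k-\gamma_j\ge A|\sigma_j|$. So $\gamma$ is a schedule, and only groups with $\sigma_j=\sigma_k$ contribute to its load at $k$. Its loads for the demands $mw_j1\{j\in S'\}$ are therefore at most $\theta$. Moreover,

$$\sum_k\gamma_k^2\le C_\varepsilon KR',\qquad|\mathcal B\setminus S'|\le C\varepsilon K\mathcal E.\tag{A.11}$$

*Step 3: there are few light groups.* Let $u=2v+M\gamma$. For $k\notin\mathcal B$, take the intervals of Proposition 4 with radius $r_k(v)$, shifted by $u_k$. For $i$ in a group $k\in\mathcal B$, take $J_i=[G_k(X_i-),G_k(X_i)]$. Here $G_k(x)$ is the maximum of $x+u_k$ and the numbers

$$X_l+u_{k(l)}+Mw_{k(l)}\qquad\text{with }k(l)\in\mathcal L,\ k(l)\preceq k,\ X_l\le x.$$

Since $Mw_j\le1/m$ for light $j$, these intervals satisfy $J_i\subset X_i+u_k+[0,1/m]$.

The whole family is admissible. Within a group outside $\mathcal B$, this is part of Proposition 4. For pairs of observations with both groups in $\mathcal B$, it holds because $G_k(x)$ is nondecreasing in $k$ and $x$. In the remaining case the groups are $j\prec k$, with at least one outside $\mathcal B$. Then $v_k-v_j\ge1/m$, each of the two intervals lies within $v_k-v_j$ of its shifted observation, and $u_k-u_j\ge2(v_k-v_j)$.

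The expected cost of every group is at most $C(u_k^2+z_k^2+1/m)$, since $z_k=1$ on $\mathcal B$. By (A.9) and (A.11),

$$\sum_kE\Gamma_k\le K(C\mathcal E+C_\varepsilon R').$$

Let $i$ belong to a light group $k$. If $i$ is clear, then $|J_i|=Mw_k$, because $v$ is order-preserving. If $X_i\in[\delta/8,1-\delta/8]$ and $d_i\le\delta/16$, then $a\ge\delta/32$ on $I_i$. By (A.7) and Markov's inequality, these conditions and $\hat p_i\le w_k$ hold together with probability at least $\delta/2-C\sigma_k^2/\delta^2$. Take expectations in (3.3) with $S=\mathcal L$, and recall that $|\mathcal L|\le|\mathcal B|\le CK\mathcal E$. This gives

$$\frac{M\delta}{32}\sum_{k\in\mathcal L}\Bigl(\frac\delta2-\frac{C\sigma_k^2}{\delta^2}\Bigr)\le K(C\mathcal E+C_\varepsilon R').$$

Since $M\delta^2=1/(8\varepsilon)$, we conclude that

$$|\mathcal L|\le K(C\varepsilon\mathcal E+C_\varepsilon R').\tag{A.12}$$

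*Step 4: rescaling.* Let $\gamma_k'=\gamma_k+\theta/(2m)$ for heavy $k$, and $\gamma_k'=\gamma_k$ otherwise. By (A.6), $\gamma'$ is order-preserving, and $r_k(\gamma')\ge\theta/(2m)$ for heavy $k$. In the definition of $\mathcal E$, use

$$u^*=(v+2\gamma'/\theta)/\varepsilon.$$

Its mean square is at most $C_\varepsilon R'$. Adding an order-preserving function cannot reduce $r_k$. So $\min[1,\{mr_k(u^*)\}^{-2}]\le\varepsilon^2z_k^2$, both for $k\notin\mathcal B$ and for heavy $k$. The other groups lie in $\mathcal L\cup(\mathcal B\setminus S')$, and for each of them this minimum is at most 1. By (A.9), (A.11) and (A.12),

$$\mathcal E\le C\varepsilon\mathcal E+C_\varepsilon R'.$$

Fixing $\varepsilon$ with $C\varepsilon\le1/2$ gives $\mathcal E\le C(R+1/m)$.

*Step 5: removing the term $1/m$.* It remains to show that $R\ge c/m$. We may suppose that $R<1/m$, in which case $\mathcal E\le C/m$. By (A.8), at least half of the groups have $\rho_k^2\le C/m$. If $m$ exceeds an absolute constant $m_0$, the second assertion of Proposition 7 gives $EL_k\ge c/m$ for these groups. If $m\le m_0$, then $\Delta\ge1/m_0$, and Theorem 1(ii) gives $R\ge c$. □
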